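\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differential Privacy with Bounded Space:\\ An Optimal Doubly Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinur, Stemmer, Woodruff, and Zhou proved, under a cryptographic assumption, that an efficient differentially private algorithm may need an exponentially longer summary of its dataset than a non-private one. We determine how large this gap can be, in the same model and without assumptions.
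\begin{enumerate}
\item We give a problem on $n$-bit datasets that can be solved exactly from a randomized summary of $\log\log n+O(1)$ bits, and whose private space complexity is $\Theta(n)$. The lower bound holds for computationally unbounded algorithms, for arbitrarily large constant $\eps$, and for an error or a $\delta$ arbitrarily close to its trivial value. Allowing a constant factor in the error, we show that no problem has a gap that is more than doubly exponential.
\item If the holder of the query may interact with the holder of the data, then the worst-case gap is singly exponential. In particular, an exponential separation survives polynomially many passes over the input.
\end{enumerate}
Both lower bounds come from a single construction, in which privacy forces an algorithm to perform a lookup after the pointer for that lookup has been erased.
\end{abstract}

\section{Introduction}

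Most lower bounds in differential privacy concern accuracy or the number of samples. The known space lower bounds are built on top of such results. A fingerprinting argument shows that many accurate answers must expose some individuals, and a second argument, from cryptography~\cite{DSWZ} or from communication complexity~\cite{ELM}, turns this into a bound on memory.

This paper uses a different source of hardness. A private algorithm has to behave on its own dataset roughly as it does on each neighboring one. It must therefore be able to produce answers that belong to datasets it never received, and this can take far more memory than producing its own answer. We develop this observation into tight bounds on the worst-case space overhead of privacy. We begin with the setting.

\subsection{Differential privacy with bounded space}

Two datasets in $X^n$ are \emph{neighbors} if they disagree in a single entry.

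\begin{definition}[\cite{DMNS}]
A randomized map $\mathcal M$ on $X^n$ is \emph{$(\eps,\delta)$-differentially private (DP)} if $\Pr[\mathcal M(D)\in F]\le e^{\eps}\Pr[\mathcal M(D')\in F]+\delta$ for all neighbors $D,D'$ and all events $F$.
\end{definition}

We work in the model of Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ}, in which the dataset is compressed before the query is known. A \emph{problem} is a total function $P:X^n\times Q\to M$, where $X$ and $Q$ are finite and $(M,\rho)$ is a metric space. Its \emph{sensitivity} is the maximum of $\rho(P(D,q),P(D',q))$ over queries $q$ and neighbors $D,D'$.

\begin{definition}[\cite{DSWZ}]\label{def:model}
An algorithm with \emph{space} $s$ is a pair $\A=(\A_1,\A_2)$ of randomized procedures with independent coins. The first maps $D$ to a \emph{summary} in $\{0,1\}^s$, and the answer is $\A(D,q)=\A_2(\A_1(D),q)$. It has \emph{error} $\alpha$ and \emph{confidence} $\beta$ if $\Pr[\rho(\A(D,q),P(D,q))>\alpha]\le\beta$ for all $D,q$. It is $(\eps,\delta)$-DP if $D\mapsto\A(D,q)$ is $(\eps,\delta)$-DP for every $q$.
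\end{definition}

Only the answer has to be private, not the summary. The main theorem of~\cite{DSWZ} gives a problem with $d$-dimensional answers and queries of $\mathrm{poly}(d)$ bits that has non-private space $\mathrm{polylog}(d)$ and private space $\tilde O(\sqrt d)$. Assuming sub-exponentially secure encryption, every \emph{efficient} private algorithm for it with $\delta=O(1/n)$ needs space $\tilde\Omega(\sqrt d)$.

Epasto, Lyu, and Manurangsi~\cite{ELM} later obtained an unconditional exponential separation in a different model. For a promise version of counting distinct elements, under user-level privacy and continual release, they proved that nearly $T^{1/3}$ bits are needed on streams of length $T$. Neither result says whether an exponential gap is the worst possible.

\begin{question}\label{q:gap}
Suppose that a problem has a private algorithm, and that it has a non-private algorithm with space $s$. How much space can privacy require?
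\end{question}

\subsubsection{Our results for summaries}

The answers in our problems are vectors with entries in $[-1,1]$, and $\rho$ is the average absolute difference of the entries. The all-zero answer has error at most $1$. For a constant $\eta>0$, we call an algorithm \emph{$\eta$-nontrivial} if it is $(\eps,\delta)$-DP and has error $\alpha\le1$ and confidence $\beta\le1$, where
\[
\eps\le 1/\eta\qquad\text{and}\qquad \delta\le(1-\alpha)(1-\beta)-\eta .
\]
For $\eta=0.01$, this covers $\eps=100$, $\delta=0.8$ and $\alpha=\beta=0.1$. It also covers error $0.95$ with $\beta=0.1$ and $\delta=0.01$.

\begin{theorem}[see Corollary~\ref{cor:main}]\label{thm:main}
Fix $\eta\in(0,1/10]$. For every large enough $n$ there is a problem $P$ with one-bit data points, queries of $O(\log n)$ bits, and answers of constant dimension, with the following properties.
\begin{enumerate}
\item A non-private algorithm with space $\log\log n+O(1)$ outputs $P(D,q)$ exactly, with probability at least $1-\eta$.
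\item An $(\eta,0)$-DP algorithm with space $n$ has error $\eta$ and confidence $\eta$.
\item Every $\eta$-nontrivial algorithm has space $\Omega(n)$, whatever its running time.
\end{enumerate}
\end{theorem}

Thus the assumption of~\cite{DSWZ} is removed, and the gap grows from exponential to doubly exponential. The private algorithm must retain a constant fraction of the bits of its input, although the query is short and the answer has constant dimension. Items~1 and~2 approximate the same function, both to a much higher accuracy than Item~3 asks for. This excludes the degenerate separations discussed in~\cite{DSWZ}, where the two algorithms compute different things.

The gap in Theorem~\ref{thm:main} is the largest possible, so the two results together answer Question~\ref{q:gap}.

\begin{theorem}[informal version of Theorem~\ref{thm:upper}]
Suppose that a problem can be solved with error $\alpha$ non-privately in space $s$, and with error $\alpha$ privately in any amount of space. Then, for each constant $\xi>0$, it can be solved with the same privacy parameters, error $O(\alpha)$, and space $2^{2^{(1+\xi)s+O(\log s)}}$.
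\end{theorem}

\paragraph{The role of sensitivity.}
The problem of~\cite{DSWZ} has one feature that ours lacks: its sensitivity is $1/n$. Ours is a small constant. It can be lowered to $3/h$, with non-private space $\log\log n+O(h\log h)$ and a private lower bound of $\Omega(n/h^2)$. Some trade-off of this kind is unavoidable. Theorem~\ref{thm:lowsens} shows that if the sensitivity is at most a small multiple of $\alpha\eps^2/s^3$, then space $O(s^2)$ suffices for $(\eps,0)$-DP with error $9\alpha$. So in this model, an exponential separation at sensitivity $1/n$ that tolerates constant factors in the error can hold only against computationally bounded algorithms.

\subsection{Interaction and multiple passes}

A summary is a single message from the holder of the data to the holder of the query. More generally, a \emph{protocol of cost $s$} lets the two exchange $s$ bits in any number of rounds, after which the holder of the query outputs the answer. Again, only the answer has to be private. A streaming algorithm with memory $s$ that makes $R$ passes over $D$ followed by $q$, and then answers, gives a protocol of cost at most $2Rs$.

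The problem of~\cite{DSWZ} is easy for private protocols if running time is ignored (Theorem~\ref{thm:lowsens}), and the bound of~\cite{ELM} is for one pass. The problem of Theorem~\ref{thm:main} also becomes easy, since its query can simply be sent.

\begin{question}
Does privacy remain expensive when the data can be revisited after the query is known?
\end{question}

\subsubsection{Our results for interactive algorithms}

\begin{theorem}[see Section~\ref{sec:interactive}]\label{thm:inter}
Fix $\eta\in(0,1/10]$. For every large enough $n$ there is a problem with one-bit data points, queries of $O(n)$ bits, and answers of dimension $O(\log n)$, with the following properties.
\begin{enumerate}
\item A non-private algorithm with space $O(\log n)$ and no interaction outputs $P(D,q)$ exactly, with probability at least $1-\eta$.
\item An $(\eta,0)$-DP algorithm with space $n$ has error $\eta$ and confidence $\eta$.
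\item Every $\eta$-nontrivial protocol has cost $\Omega(\sqrt{n/\log n})$. Hence every $\eta$-nontrivial $R$-pass streaming algorithm uses $\Omega(\sqrt{n/\log n}/R)$ bits of memory.
\end{enumerate}
\end{theorem}

This is tight up to the constant in the exponent. By Theorem~\ref{thm:upper}, a privately solvable problem with non-private space $s$ always has a two-message private protocol of cost $2^{O(s)}$, with a constant factor loss in the error.

\subsection{Our techniques}

\subsubsection{Our techniques: Gated lookups}

The dataset has $k$ rows, each holding a large table and a pointer. The query asks for one lookup in each table. If the pointer of a row is the right one, the lookup is cheap, and otherwise that row of the answer is zero. The whole answer is multiplied by a \emph{gate}, which drops gradually from $1$ to $0$ as the number of wrong pointers grows from $0$ to $h\ll k$.

A non-private algorithm just follows the pointers. A private algorithm with a large memory performs all $k$ lookups, using the pointers only to compute a noisy gate. This is accurate because, whenever the gate is nonzero, almost all the pointers are right.

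Now take a dataset whose pointers are all right, and erase one of them by changing one bit. By privacy, the answer must still be correlated with the result of that lookup. So every private algorithm can perform lookups without a pointer. The correlation test comes from tracing attacks~\cite{BUV,DSSUV}, and the erasure parallels the step of~\cite{DSWZ} that replaces one secret key. No fingerprinting code is needed.

\subsubsection{Our techniques: Two hard lookups}

For Theorem~\ref{thm:main}, the query names a cell of the table. Checking a pointer is then an equality test on $\log n$ bits, which costs $\log\log n+O(1)$ bits~\cite{Newman}. Without a pointer, the lookup is an instance of the index problem~\cite{KNR}.

For Theorem~\ref{thm:inter}, we need a lookup that stays hard under interaction, and that has at most one result on \emph{every} input. We use the sink of a tournament whose edges are XOR-shared between the table and the query. Chattopadhyay, Mande, and Sherif~\cite{CMS} proved that detecting such a sink is hard, while checking a proposed sink is an equality test.

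\subsubsection{Our techniques: Upper bounds}

For a fixed query, an $s$-bit summary leads to one of $2^s$ candidate answers. We show that a private way of choosing among these candidates can be reused for any other query whose candidates have the same proximity graph. It then suffices to store one private choice for each graph.

For problems of low sensitivity, we instead make the distribution of the summary stable by regularization, in the spirit of~\cite{BE}. We then aggregate several samples from it with the exponential mechanism~\cite{MT}, as in the sample-and-aggregate framework~\cite{NRS}.

\subsection{Additional related work}

Blocki et al.~\cite{BGMZ} make small-space approximations of real-valued, low-sensitivity functions private, and Cohen et al.~\cite{CGMS} build on this for turnstile streams. For counting queries, inefficient private algorithms can work with very few samples~\cite{BLR}. Theorem~\ref{thm:lowsens} is a positive result of this type for answers in an arbitrary metric space. Linder et al.~\cite{LRSS} bound the number of evaluations needed to release a black-box function privately; there, too, the difficulty comes from nearby datasets. Communication complexity has been used to bound the \emph{sample} complexity of private learning~\cite{FX} and of local privacy~\cite{JMR}.

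Like the problem of~\cite{DSWZ}, and unlike that of~\cite{ELM}, our problems are designed for the separation. We do not address the results of~\cite{DSWZ} on adaptive data analysis.

\subsection{Paper structure}

Section~\ref{sec:gated} introduces gated lookup problems. Sections~\ref{sec:space} and~\ref{sec:interactive} instantiate them to prove Theorems~\ref{thm:main} and~\ref{thm:inter}. Section~\ref{sec:upper} contains the upper bounds. We write $\log$ for the binary logarithm, and measure entropy and information in nats.

\section{Gated Lookup Problems}\label{sec:gated}

In Sections~\ref{sec:gated}--\ref{sec:interactive} we fix $\eta\in(0,1/10]$, and asymptotic notation hides dependence on $\eta$ only. Put
\[
\gamma=\eta/2,\qquad p=\gamma e^{-1/\eta},\qquad h_0=\lceil 12/\eta^3\rceil .
\]
Let $h\ge h_0$ be an integer, and let $k=\lceil h/\eta\rceil$.

\begin{definition}
A \emph{lookup scheme} with parameters $(m,d,h)$ has a set $\{\pm1\}^L$ of \emph{tables} and a finite set $B$ of \emph{keys}. To each table $T$ and key $b$ it assigns
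\begin{itemize}
\item a \emph{content} $c(T,b)\in[-1,1]^d$, and
\item a set $V(T,b)\subseteq[m]$ of \emph{valid pointers}.
\end{itemize}
Flipping one entry of $T$ must change $c(T,b)$ by at most $2/h$ in $\ell_1$ norm. The pair $(T,b)$ is \emph{clean} if $V(T,b)\ne\emptyset$ and $c(T,b)\in\{\pm1\}^d$.
\end{definition}

\begin{definition}
The \emph{gated problem} of a lookup scheme has datasets in $\{\pm1\}^n$, where $n=k(m+L)$, divided into $k$ rows. Row $i$ consists of $m$ \emph{flags} and a table $T_i$. Its \emph{pointer} $a_i$ is the position of its first flag that equals $+1$, or $0$ if there is none.

A query is a tuple $q=(b_1,\dots,b_k)\in B^k$. Row $i$ is \emph{open} if $a_i\in V(T_i,b_i)$, and \emph{closed} otherwise. Let $r$ be the number of closed rows, and let $g=\max\{0,1-r/h\}$ be the \emph{gate}. Then $P(D,q)$ is the $k\times d$ matrix with rows
\[
P(D,q)_i=\begin{cases} g\cdot c(T_i,b_i)&\text{if row $i$ is open,}\\ 0&\text{otherwise.}\end{cases}
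\]
Answers lie in $M=[-1,1]^{k\times d}$, with the metric of the norm $\|W\|=\frac1{kd}\sum_{i,\ell}|W_{i,\ell}|$.
\end{definition}

Every gated problem can be solved privately when space is not restricted.

\begin{lemma}\label{lem:private}
A gated problem has sensitivity at most $3/h$. It has an $(\eta,0)$-DP algorithm with space $n$, error $\eta$, and confidence $\eta$.
\end{lemma}

\begin{proof}
Let $C$ be the matrix whose $i$th row is $c(T_i,b_i)$. Flipping one entry of $D$ affects one row. It therefore changes $g$ by at most $1/h$, and $C$ by at most $2/h$ in entrywise $\ell_1$ norm. Each entry of $P(D,q)$ outside the affected row moves by at most $1/h$, so the sensitivity is at most $1/h+2/k\le3/h$.

The algorithm stores $D$. Given $q$, it adds independent Laplace noise of scale $3/(\eta h)$ to $g$ and to each entry of $C$. It clips the results to $[0,1]$ and $[-1,1]$, obtaining $\tilde g$ and $\tilde C$, and outputs $\tilde g\tilde C$. The pair $(g,C)$ has $\ell_1$ sensitivity at most $3/h$, so this is $(\eta,0)$-DP~\cite{DMNS}. Also,
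\[
\E\|\tilde g\tilde C-gC\|\le\E|\tilde g-g|+\E\|\tilde C-C\|\le\frac6{\eta h}\le\frac{\eta^2}2 .
\]
By Markov's inequality, $\|\tilde g\tilde C-gC\|\le\eta/2$ with probability at least $1-\eta$. Finally, $gC$ and $P(D,q)$ differ only in the closed rows, so $\|gC-P(D,q)\|\le gr/k\le h/(4k)\le\eta/4$.
\end{proof}

The next lemma is the only place where the lower bounds use privacy. It concerns only the distribution of the answer. It thus applies to protocols, and to algorithms whose two parts share coins.

Given clean pairs $(T_1,b_1),\dots,(T_k,b_k)$, let $q=(b_1,\dots,b_k)$. Let $D$ be the dataset with tables $T_1,\dots,T_k$ in which row $i$ has exactly one flag equal to $+1$, at position $\min V(T_i,b_i)$. Let $D^{(i)}$ be the neighbor of $D$ in which this flag of row $i$ is changed to $-1$.

\begin{lemma}[Lookup without a pointer]\label{lem:erase}
For every $\eta$-nontrivial $\A$ and every $k$ clean pairs,
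\[
\frac1k\sum_{i=1}^k\Pr\Big[\ip{\A(D^{(i)},q)_i}{c(T_i,b_i)}\ge\gamma d\Big]\ \ge\ p .
\]
\end{lemma}

\begin{proof}
All rows of $D$ are open, so $P(D,q)$ is the sign matrix $C$ with rows $C_i=c(T_i,b_i)$. For $W\in M$ we have $|W_{i,\ell}-C_{i,\ell}|=1-W_{i,\ell}C_{i,\ell}$, and hence
\[
\frac1k\sum_i\frac{\ip{W_i}{C_i}}d=1-\|W-C\| .
\]
Let $F_i=\{W\in M:\ip{W_i}{C_i}\ge\gamma d\}$. Each summand above is at most $1$, and is less than $\gamma$ when $W\notin F_i$. So if $\|W-C\|\le\alpha$, then $W\in F_i$ for at least a $1-\alpha-\gamma$ fraction of the indices $i$. By accuracy,
\[
\frac1k\sum_i\Pr[\A(D,q)\in F_i]\ge(1-\beta)(1-\alpha-\gamma)\ge\delta+\eta-\gamma=\delta+\gamma .
\]
By privacy, $\Pr[\A(D,q)\in F_i]\le e^{1/\eta}\Pr[\A(D^{(i)},q)\in F_i]+\delta$ for each $i$. Averaging over $i$ gives the lemma.
\end{proof}

\section{Space Hardness for Differential Privacy}\label{sec:space}

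Let $m\ge2$, and let $d=\lceil4\gamma^{-2}\ln(e/p)\rceil$, which is a constant. In the \emph{index scheme}, a table has $m$ cells, and each cell has $d$ blocks of $h$ signs. Let $u_j(T)\in[-1,1]^d$ be the vector of block averages of cell $j$. The keys are $B=[m]$, and
\[
c(T,b)=u_b(T),\qquad V(T,b)=\{b\}.
\]
A flip changes one block average by $2/h$, so this is a lookup scheme. Its gated problem, which we call \emph{gated index}, has $n=km(1+dh)=\Theta(mh^2)$.

We first show that very little space is needed without privacy.

\begin{lemma}\label{lem:easy}
Gated index can be solved with error $0$, confidence $\eta$, and space $\log\log m+O(h\log h)$.
\end{lemma}

\begin{proof}
We use the standard private-coin equality test (cf.~\cite{Newman}). Put $\theta=\eta/k$, $w=\lceil6/\theta\rceil$, and $N=\lceil2\theta^{-1}\log(m+1)\rceil$. Choose $N$ independent random functions from $\{0,\dots,m\}$ to $[w]$. By the Chernoff bound, two distinct points collide under at least $\theta N$ of them with probability at most
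\[
\big(e/(w\theta)\big)^{\theta N}\le2^{-\theta N}\le(m+1)^{-2}.
\]
By a union bound, we can fix a family of $N$ functions in which every two distinct points collide under at most a $\theta$ fraction of the functions.

Procedure $\A_1$ picks a random member $f$ of the family and stores its index. For each row, it stores $f(a_i)$ and $u_{a_i}(T_i)$, using any fixed vector if $a_i=0$. This takes
\[
\lceil\log N\rceil+k\lceil\log w\rceil+kd\lceil\log(h+1)\rceil=\log\log m+O(h\log h)
\]
bits. Procedure $\A_2$ declares row $i$ open if $f(a_i)=f(b_i)$. With probability at least $1-k\theta=1-\eta$, all $k$ declarations are correct. In that case $\A_2$ knows the gate and the content of every open row, and it outputs $P(D,q)$.
\end{proof}

\begin{remark}
Let $h=h_0$. If $f$ is reduction modulo a random prime of $O(\log\log m)$ bits, the algorithm is uniform and efficient, with space $O(\log\log n)$. If $f$ is the identity, it is deterministic, with space $O(\log n)$. When each flag is listed just before its cell, the deterministic version also runs in one pass with $O(\log n)$ bits of working memory. If $\A_1$ and $\A_2$ share coins, the index of $f$ need not be stored, and the summary has $O(1)$ bits.
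\end{remark}

\subsection{A negative result for gated index}

\begin{theorem}\label{thm:hard}
Every $\eta$-nontrivial algorithm for gated index has space $s\ge pm$. This holds even if $\A_1$ and $\A_2$ share coins.
\end{theorem}

\begin{proof}
Generate the $k$ pairs $(T_i,b_i)$ independently, as follows. The key $b_i$ is uniform in $[m]$. Independently, each block of $T_i$ is filled with $h$ copies of a fresh uniform sign. All of these pairs are clean. Taking expectations in Lemma~\ref{lem:erase}, we find a fixed row $i$ for which
\begin{equation}\label{eq:corr}
\Pr[\ip W{U_b}\ge\gamma d]\ge p .
\end{equation}
Here $W=\A(D^{(i)},q)_i$, $b=b_i$, and $U_j=u_j(T_i)$. The vectors $U_1,\dots,U_m$ are independent and uniform in $\{\pm1\}^d$. We bound $I(U_b;W\mid b)$ from above and from below.

\emph{Upper bound.}
Let $Z=\A_1(D^{(i)})$. Let $Y$ consist of the tables and keys of the other rows, together with any shared coins. Row $i$ of $D^{(i)}$ has no pointer, so $D^{(i)}$ does not depend on $b$. Thus $b$ is independent of $(U_1,\dots,U_m,Y,Z)$. Given $b=j$, the vector $W$ is generated from $(Y,Z)$ using fresh coins. Therefore
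\[
I(U_b;W\mid b)\le\frac1m\sum_{j=1}^mI(U_j;Y,Z)\le\frac1mI(U_1,\dots,U_m;Y,Z)\le\frac{s\ln2}m .
\]
The second step uses the independence of the $U_j$. The third uses that $Y$ is independent of them and that $Z$ has $s$ bits.

\emph{Lower bound.}
Let $U'$ be a fresh uniform vector in $\{\pm1\}^d$. Then $I(U_b;W\mid b)$ is the Kullback--Leibler divergence of $(b,U_b,W)$ from $(b,U',W)$. Let
\[
p_1=\Pr[\ip W{U_b}\ge\gamma d],\qquad p_0=\Pr[\ip W{U'}\ge\gamma d].
\]
We have $p_1\ge p$ by~\eqref{eq:corr}. Since $W\in[-1,1]^d$, Hoeffding's inequality gives $p_0\le e^{-\gamma^2d/2}$. By data processing and the inequality $(1-x)\ln(1-x)\ge-x$,
\[
I(U_b;W\mid b)\ge p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln(1-p_1)\ge p_1\Big(\frac{\gamma^2d}2-\ln\frac ep\Big)\ge p .
\]
The last step holds because $\gamma^2d/2\ge2\ln(e/p)$ and $\ln(e/p)\ge1$. Comparing the two bounds gives $s\ge pm$.
\end{proof}

Given $n$, take $m=\lfloor n/(k(1+dh))\rfloor$, and let $P$ ignore the remaining entries. Lemmas~\ref{lem:private} and~\ref{lem:easy} and Theorem~\ref{thm:hard} give the following. Theorem~\ref{thm:main} is the case $h=h_0$.

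\begin{corollary}\label{cor:main}
Let $h\ge h_0$ and $n\ge2k(1+dh)$. There is a problem on $\{\pm1\}^n$ with sensitivity at most $3/h$, queries of $O(h\log n)$ bits, and answers of dimension $O(h)$, such that:
\begin{enumerate}
\item it can be solved with error $0$, confidence $\eta$, and space $\log\log n+O(h\log h)$;
\item it has an $(\eta,0)$-DP algorithm with error $\eta$, confidence $\eta$, and space $n$;
\item every $\eta$-nontrivial algorithm for it has space $\Omega(n/h^2)$.
\end{enumerate}
\end{corollary}

\section{Hardness with Interaction}\label{sec:interactive}

In this section $h=h_0$, so $k$ is a constant, and $m$ is large. We call the holder of the data Alice, and the holder of the query Bob.

\subsection{Preliminaries on sinks and codes}

Let $\mathcal E$ be the set of edges of the complete graph on $[m]$. For $j\in e\in\mathcal E$, put $\sigma_{j,e}=1$ if $j$ is the larger endpoint of $e$, and $\sigma_{j,e}=-1$ otherwise. A pair $x,b\in\{\pm1\}^{\mathcal E}$ defines a tournament, in which $j$ is a \emph{sink} if $x_eb_e=\sigma_{j,e}$ for every $e\ni j$. There is at most one sink.

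\begin{theorem}[\cite{CMS}; see also~\cite{ABT}]\label{thm:sink}
Suppose that Alice holds $x$ and Bob holds $b$. Every public-coin protocol that decides whether there is a sink, with error probability at most $1/3$ on each input, communicates $\Omega(m)$ bits.
\end{theorem}

To compare two sign strings of length $m-1$, we use the usual polynomial \emph{fingerprint}. It treats a string as a list of coefficients, and consists of a random point of a prime field of size $O(m)$ and the value at that point. It has $O(\log m)$ bits. Equal strings always pass the comparison, and unequal strings pass with an arbitrarily small constant probability.

\begin{lemma}\label{lem:code}
Let $d=\lceil16\gamma^{-4}\ln m\rceil$. There are $v_1,\dots,v_m\in\{\pm1\}^d$ such that, for every $W\in[-1,1]^d$, the list $\Lambda(W)=\{j:\ip W{v_j}\ge\gamma d\}$ has size at most $2/\gamma^2$.
\end{lemma}

\begin{proof}
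This is the Johnson bound for a random code. Two uniform sign vectors have inner product above $\gamma^2d/2$ with probability at most $e^{-\gamma^4d/8}\le m^{-2}$. So we can choose the vectors with all pairwise inner products at most $\gamma^2d/2$. If $|\Lambda(W)|=l$, the Cauchy--Schwarz inequality gives
\[
l\gamma d\le\Big\langle W,\sum_{j\in\Lambda(W)}v_j\Big\rangle\le\sqrt d\,\sqrt{ld+l^2\gamma^2d/2}.
\]
Squaring yields $l\le2/\gamma^2$.
\end{proof}

\subsection{The gated sink problem}

Fix $d$ and $v_1,\dots,v_m$ as in Lemma~\ref{lem:code}. In the \emph{sink scheme}, a table has a block of $K=2dh$ signs for each edge $e$, and $x_e\in[-1,1]$ denotes the average of that block. A key is a vector $b\in\{\pm1\}^{\mathcal E}$. Define
\[
\lambda_j=\sum_{e\ni j}(1-\sigma_{j,e}b_ex_e),\qquad\phi_j=\max\{0,1-\lambda_j\},
\]
and let
\[
c(T,b)=\sum_j\phi_jv_j,\qquad V(T,b)=\{j:\phi_j>0\}.
\]

All the terms of $\lambda_j$ are nonnegative, and the edge $\{j,j'\}$ contributes exactly $2$ to $\lambda_j+\lambda_{j'}$. So at most one $\phi_j$ is positive, and $c(T,b)\in[-1,1]^d$. A flip changes one $x_e$ by $2/K$. It thus changes at most two of the $\phi_j$, each by at most $2/K$, and it changes $c(T,b)$ by at most $4d/K=2/h$ in $\ell_1$ norm. Hence this is a lookup scheme. Its gated problem, \emph{gated sink}, has $n=k\big(m+K\binom m2\big)=\Theta(m^2\log m)$.

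For $x\in\{\pm1\}^{\mathcal E}$, let $T(x)$ be the table whose block $e$ holds $K$ copies of $x_e$. If $j$ is the sink of $(x,b)$, then $(T(x),b)$ is clean, with valid pointer $j$ and content $v_j$.

\begin{lemma}\label{lem:easysink}
Gated sink can be solved with error $0$, confidence $\eta$, and space $O(\log m)$.
\end{lemma}

\begin{proof}
Consider a row with pointer $a$. If $a=0$, the row is closed. Otherwise, let $\lambda^*=\sum_{e\ni a}(1-|x_e|)$, which is a multiple of $1/K$ and is at most $m$. Let $\chi$ be the string of signs of $(x_e)_{e\ni a}$, counting zero as positive.

If $\chi=(\sigma_{a,e}b_e)_{e\ni a}$, then $\lambda_a=\lambda^*$. If not, some term of $\lambda_a$ equals $1+|x_e|$, and the row is closed. So the outcome of this comparison, together with $a$ and $\lambda^*$, determines whether the row is open and, if it is, its content $\phi_av_a$.

For each row, the summary stores $a$, $\lambda^*$, and a fingerprint of $\chi$ with error probability $\eta/k$. All comparisons are correct with probability at least $1-\eta$.
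\end{proof}

\begin{remark}
If the flags of each row precede its table, this algorithm runs in one pass over $D$ followed by $q$. It uses $O(\log n)$ bits of working memory, given read-only access to the fixed code.
\end{remark}

\subsection{A negative result for gated sink}

\begin{theorem}\label{thm:hardsink}
Every $\eta$-nontrivial protocol for gated sink has cost $\Omega(m)$, even with shared coins.
\end{theorem}

\begin{proof}
Let $\A$ be such a protocol, of cost $s$. Let $\mathcal S$ be the set of pairs $(x,b)$ that have a sink. By a \emph{list protocol} we mean a deterministic protocol on inputs $x,b\in\{\pm1\}^{\mathcal E}$, of cost at most $s$, at the end of which Bob outputs at most $2/\gamma^2$ vertices.

\emph{Finding the sink on average.}
Fix a distribution $\nu$ on $\mathcal S$. On input $(x,b)$, the players use shared coins to choose a uniform $i\in[k]$, and to draw a pair $(x^{i'},b^{i'})\sim\nu$ for each $i'\ne i$. Both players know these pairs, and hence their sinks. In row $i'$, Alice places the table $T(x^{i'})$ and a single $+1$ flag at its sink, and Bob uses the key $b^{i'}$. In row $i$, Alice places $T(x)$ and sets all flags to $-1$, and Bob uses the key $b$. They run $\A$, and Bob outputs $\Lambda(W)$, where $W$ is row $i$ of the answer.

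If $(x,b)\sim\nu$, then the $k$ pairs are clean and independent of $i$, and Alice's dataset is $D^{(i)}$. By Lemma~\ref{lem:erase}, Bob's list contains the sink with probability at least $p$. Fixing all the coins gives a list protocol that succeeds with probability at least $p$ over $\nu$.

\emph{Finding the sink in the worst case.}
There are finitely many list protocols, and $\nu$ was arbitrary. By the minimax theorem, some distribution over list protocols succeeds with probability at least $p$ on every input in $\mathcal S$.

\emph{Deciding whether there is a sink.}
The players run $\lceil3/p\rceil$ independent protocols from this distribution. Bob obtains $O(1)$ vertices in total. For each such vertex $j$, he sends $j$ and a fingerprint of $(\sigma_{j,e}b_e)_{e\ni j}$, which Alice compares with $(x_e)_{e\ni j}$. They accept if some comparison passes.

If there is a sink, they reject with probability at most $(1-p)^{3/p}\le e^{-3}$. If there is none, they accept with probability at most $1/10$, for a suitable constant fingerprint error. The total cost is $O(s+\log m)$, so Theorem~\ref{thm:sink} gives $s=\Omega(m)$.
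\end{proof}

Given $n$, take the largest $m$ that fits, and ignore the remaining entries. Then $m=\Theta(\sqrt{n/\log n})$, and Theorem~\ref{thm:inter} follows from Lemmas~\ref{lem:private} and~\ref{lem:easysink} and Theorem~\ref{thm:hardsink}.

\section{Upper Bounds on the Overhead of Privacy}\label{sec:upper}

In this section $P$ is an arbitrary problem. We assume that it has a non-private algorithm $\A$, as in Definition~\ref{def:model}, with space $s\ge1$, error $\alpha>0$, and confidence $1/10$. Write $\mathcal Z=\{0,1\}^s$. The algorithms we construct need not be efficient. The first step is to make the response deterministic.

\begin{lemma}\label{lem:decode}
There are maps $y_q:\mathcal Z\to M$ such that, for all $D$ and $q$,
\[
\Pr_{z\leftarrow\A_1(D)}\big[\rho(y_q(z),P(D,q))\le2\alpha\big]\ge4/5 .
\]
\end{lemma}

\begin{proof}
Let $y_q(z)$ be the center of a closed ball of radius $\alpha$ that contains $\A_2(z,q)$ with probability more than $1/2$. If there is no such ball, choose it arbitrarily. By Markov's inequality, with probability at least $4/5$ over $z$, the ball around $P(D,q)$ has this property. It then intersects the ball around $y_q(z)$.
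\end{proof}

\subsection{The gap is at most doubly exponential}

We use the spanner theorem of Alth\"ofer et al.~\cite{ADDJS}, in the following form. For each integer $t\ge1$, every graph $G$ on $N$ vertices has a subgraph $H$, with at most $2N^{1+1/t}$ edges, in which the endpoints of each edge of $G$ are at distance at most $2t-1$.

\begin{theorem}\label{thm:upper}
Suppose that $P$ also has an $(\eps,\delta)$-DP algorithm $\B$, of any space, with error $\alpha$ and confidence $\beta$. Let $t\ge1$ be an integer, and put $\ell=4s\,2^{(1+1/t)s}$. Then $P$ can be solved with $(\eps,\delta)$-DP, error $12t\alpha$, and confidence $\beta$,
\begin{enumerate}
\item by an algorithm with space at most $s2^{\ell}$, and
\item by a two-message protocol of cost at most $\ell+s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each query $q$, let $G_q$ be the graph on $\mathcal Z$ that joins $z$ and $z'$ when $\rho(y_q(z),y_q(z'))\le6\alpha$. Fix a spanner $H_q$ of $G_q$ as above, and call it the \emph{type} of $q$. A type can be described by listing its edges, in at most $\ell$ bits. For each type $H$ that occurs, fix a query $q_H$ of that type.

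Given $D$ and a type $H$, compute $w\leftarrow\B(D,q_H)$, and let $z_H\in\mathcal Z$ minimize $\rho(w,y_{q_H}(z))$. The answer to a query $q$ of type $H$ is $y_q(z_H)$. In Item~1, the summary lists $z_H$ for all types. In Item~2, Bob sends $H$ and Alice returns $z_H$. In both cases, the answer is a post-processing of one run of $\B(D,q_H)$, so it is $(\eps,\delta)$-DP.

For accuracy, write $q'=q_H$. Since $4/5+4/5>1$, Lemma~\ref{lem:decode} gives a single $z^*\in\mathcal Z$ with
\[
\rho(y_q(z^*),P(D,q))\le2\alpha\qquad\text{and}\qquad\rho(y_{q'}(z^*),P(D,q'))\le2\alpha .
\]
With probability at least $1-\beta$, we have $\rho(w,P(D,q'))\le\alpha$. Then $w$ is within $3\alpha$ of $y_{q'}(z^*)$, and so also within $3\alpha$ of $y_{q'}(z_H)$. Hence $z_H$ and $z^*$ are equal or adjacent in $G_{q'}$, and their distance in $H$ is at most $2t-1$. Since $H$ is also a subgraph of $G_q$,
\[
\rho(y_q(z_H),P(D,q))\le6\alpha(2t-1)+2\alpha\le12t\alpha .\qedhere
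\]
\end{proof}

\begin{remark}
Fix $t$, and take $\eta=1/(24t)$. The problem of Theorem~\ref{thm:main} satisfies the hypotheses of Theorem~\ref{thm:upper} with $\alpha=\beta=\eps=\eta$ and $\delta=0$. An algorithm with these privacy parameters, confidence $\eta$, and error $12t\alpha=1/2$ is still $\eta$-nontrivial. So the worst-case private space $S$ in Item~1 satisfies
\[
s-O(1)\le\log\log S\le(1+1/t)s+O(\log s).
\]
In the same way, Theorem~\ref{thm:inter} shows that the worst-case cost in Item~2 is $2^{\Theta(s)}$.
\end{remark}

\subsection{Problems with very low sensitivity}

\begin{theorem}\label{thm:lowsens}
Suppose that $P$ has sensitivity at most $\Delta$, and let $\kappa=6s+216$. Then $P$ has an $(\eps,0)$-DP algorithm with space $\kappa s$, error $9\alpha$, and confidence $1/10$, where $\eps=2\kappa\sqrt{10s\Delta/\alpha}$.
\end{theorem}

\begin{proof}
\emph{A stable summary.}
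For a distribution $\pi$ on $\mathcal Z$, with entropy $\mathrm{Ent}(\pi)$, define
\[
f_D(\pi)=\max_{q}\ \E_{z\sim\pi}\Big[\min\Big\{1,\max\Big\{0,\frac{\rho(y_q(z),P(D,q))}\alpha-2\Big\}\Big\}\Big],
\qquad
F_D(\pi)=f_D(\pi)-\frac{\mathrm{Ent}(\pi)}{20s}.
\]
Let $\pi_D$ minimize the continuous function $F_D$. By Lemma~\ref{lem:decode}, the distribution of $\A_1(D)$ has $f_D\le1/5$. As $0\le\mathrm{Ent}\le s$, we get $f_D(\pi_D)\le1/4$. Thus, for every $q$,
\begin{equation}\label{eq:good}
\Pr_{z\sim\pi_D}[\rho(y_q(z),P(D,q))\le3\alpha]\ge3/4 .
\end{equation}
The function $f_D$ is convex, and by Pinsker's inequality $-\mathrm{Ent}$ is $1$-strongly convex in $\ell_1$. Hence
\[
F_D(\pi)\ge F_D(\pi_D)+\frac{\|\pi-\pi_D\|_1^2}{40s}\qquad\text{for every }\pi .
\]
Let $D,D'$ be neighbors, so that $|F_D-F_{D'}|\le\Delta/\alpha$ pointwise. Apply the last inequality to $(D,\pi_{D'})$ and to $(D',\pi_D)$, and add the results. This gives $\|\pi_D-\pi_{D'}\|_1^2\le40s\Delta/\alpha$. So the total variation distance between $\pi_D$ and $\pi_{D'}$ is at most $\tau=\sqrt{10s\Delta/\alpha}$.

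\emph{The algorithm.}
The summary consists of independent samples $z_1,\dots,z_\kappa\sim\pi_D$. Given $q$, the \emph{score} of $z\in\mathcal Z$ is the number of indices $i$ with $\rho(y_q(z),y_q(z_i))\le6\alpha$. Choose $z$ with probability proportional to $e^{\mathrm{score}(z)/2}$, and output $y_q(z)$.

\emph{Accuracy.}
By~\eqref{eq:good} and Hoeffding's inequality, except with probability $e^{-\kappa/72}\le e^{-3}$, at least $2\kappa/3$ of the points $y_q(z_i)$ are within $3\alpha$ of $P(D,q)$. In that case, some $z$ has score at least $2\kappa/3$, and every $z$ with $\rho(y_q(z),P(D,q))>9\alpha$ has score at most $\kappa/3$. An element of the second kind is chosen with probability at most $2^se^{-\kappa/6}\le e^{-36}$.

\emph{Privacy.}
We argue as in amplification by subsampling~\cite{KLNRS}. Changing one sample changes each score by at most $1$, and so changes the probability of any output event by a factor of at most $e$. Fix an event and all the samples but one. Let $\varphi(z)$ be the probability of the event when the remaining sample is $z$. Then $\max\varphi\le e\min\varphi$, and therefore
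\[
\E_{\pi_D}\varphi\le\E_{\pi_{D'}}\varphi+\tau(\max\varphi-\min\varphi)\le(1+2\tau)\E_{\pi_{D'}}\varphi .
\]
Switching the $\kappa$ samples from $\pi_D$ to $\pi_{D'}$, one at a time, bounds the ratio of the probabilities by $(1+2\tau)^\kappa\le e^{\eps}$.
\end{proof}

\begin{remark}
In Corollary~\ref{cor:main}, choose $h$ so that $h\log h=\Theta(\log\log n)$. Then $s=\Theta(\log\log n)$, the sensitivity is $O((\log s)/s)$, and the private space is still $2^{2^{\Omega(s)}}$. By Theorem~\ref{thm:lowsens}, the private space is $O(s^2)$ once the sensitivity is a small multiple of $s^{-3}$, for constant $\alpha$ and $\eps$. We leave open where the transition between these two behaviors occurs.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 9, 1993.
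\bibitem{ABT} A.~Anshu, N.~G.~Boddu, and D.~Touchette. Quantum log-approximate-rank conjecture is also false. \emph{FOCS}, 2019.
\bibitem{BGMZ} J.~Blocki, E.~Grigorescu, T.~Mukherjee, and S.~Zhou. How to make your approximation algorithm private. \emph{APPROX/RANDOM}, 2023. arXiv:2210.03831.
\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to noninteractive database privacy. \emph{J.~ACM}, 60(2), 2013.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CMS} A.~Chattopadhyay, N.~S.~Mande, and S.~Sherif. The log-approximate-rank conjecture is false. \emph{J.~ACM}, 67(4), 2020.
\bibitem{CGMS} E.~Cohen, E.~Gribelyuk, P.~Manurangsi, and U.~Stemmer. Private and robust algorithms on turnstile streams. arXiv:2612.36327, 2026.
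\bibitem{DSWZ} I.~Dinur, U.~Stemmer, D.~P.~Woodruff, and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. \emph{EUROCRYPT}, 2023. arXiv:2302.05707.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{ELM} A.~Epasto, X.~Lyu, and P.~Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{COLT}, 2014.
\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. \emph{SODA}, 2020.
\bibitem{KLNRS} S.~P.~Kasiviswanathan, H.~K.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J.~Comput.}, 40(3), 2011.
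\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8(1), 1999.
\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\end{thebibliography}

\end{document}
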